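# Exact Optimality at a Finite Lag in Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markov persuasion process in which each short-lived receiver sees the history with a lag of $\ell$ periods. Iyer, Xu and Zu (2023) showed, under a regularity assumption on the receivers' utility, that the sender can come within an exponentially small loss of her optimal payoff against receivers who see no history. We show that typically no loss is necessary. For every choice of utilities and almost every transition kernel, the two optimal values are *equal* once the lag exceeds a finite threshold. More generally, we associate a linear map with each instance and prove that equality holds at some finite lag if and only if this map is nilpotent. Otherwise the loss is at most of the order of the norm of its $\ell$-th power, and this order is exact outside an explicit resonant case. These results do not need regularity. For history-independent mechanisms, we sharpen the earlier robustness bound by removing its dependence on the smallest recommendation probability, and we show that such mechanisms can be strictly suboptimal at every lag. Finally, we answer an open question of Iyer, Xu and Zu by giving a two-state instance with no optimal finite-memory mechanism.

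## 1 Introduction

A platform that recommends actions to its users also shapes the system those users act in. Sending drivers to a neighborhood, for instance, changes the conditions that later drivers find there. Users may hold old observations of the system, and a recommendation is followed only if it is convincing in light of them. How much does this stale information cost the platform?

Iyer, Xu and Zu (2023), henceforth IXZ, formalize the question through information models $\Phi_\ell$, in which receivers see the history with lag $\ell$. The sender's value $\mathsf{OPT}(\Phi_\ell)$ is at most her value $\mathsf{OPT}(\Phi_{\mathsf{no}})$ when receivers see no history. The main theorem of IXZ gives a history-independent mechanism that tolerates errors of size $\epsilon$ in the receivers' prior and loses an $O(\epsilon)$ fraction of $\mathsf{OPT}(\Phi_{\mathsf{no}})$. Since the chain mixes, $\epsilon$ can be taken exponentially small in $\ell$. This leaves open whether any loss is necessary, and how large the true loss is.

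We approach these questions by using the sender's influence on the dynamics. She learns each observation $\ell$ periods before the receivers do, so she knows in advance how it will move their beliefs. She can then adjust her recommendations to cancel the movement, or to accommodate it. If the adjustments are linear in the surprise carried by the observation, they have mean zero and cost nothing.

The paper makes three contributions.

1. **Exact optimality and the true size of the loss.** We identify a subspace $W$ of belief errors that the sender can handle for free, and show that only the mixing of the chain *modulo* $W$ matters (Theorem 2). This gives a necessary and sufficient condition for $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}(\Phi_{\mathsf{no}})$ at a finite lag, together with an explicit sufficient lag. The condition holds for almost every kernel (Proposition 2). When it fails, our upper and lower bounds on the loss match up to constants, except in a resonant case where they are polynomially related. We do not assume regularity.

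2. **History-independent persuasion.** In the setting of the IXZ theorem, we replace the reciprocal of the smallest recommendation probability by the number of recommended actions, and we reduce the factor due to the dynamics (Theorem 1). We also give an instance where history-independent mechanisms lose at every lag, although a lag of one already costs the sender nothing (Propositions 1 and 3).

3. **Non-existence of optimal mechanisms.** IXZ leave open whether the sender's problem has an optimal solution among mechanisms that use a finite window of history. We show that it need not (Proposition 3). Our equalities therefore concern the supremum over such mechanisms. We also construct a policy with unbounded memory that attains $\mathsf{OPT}(\Phi_{\mathsf{no}})$ under our condition.

## 2 Literature Survey

The paper belongs to the literature on dynamic versions of Bayesian persuasion (Kamenica and Gentzkow, 2011), and draws on three lines of work.

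**Markov persuasion.** The closest work is IXZ, whose model we adopt. Besides their approximation theorem, they give a sufficient condition, on the position of the transition probabilities relative to the optimal posteriors, for no loss at lag zero. We know of no later bound for their lagged model. Gan et al. (2022) and Wu et al. (2022) study controlled chains with exogenous priors, and Bernasconi et al. (2023) show that history dependence helps against a far-sighted receiver. In Ely (2017), Renault et al. (2017) and Lehrer and Shaiderman (2026), the chain is uncontrolled and the receiver remembers past signals. The last of these papers characterizes when a patient sender attains the largest possible value. Our question is analogous, but the information structure differs, and control of the transitions is central to the answer.

**Robust persuasion.** Zu et al. (2021) obtain robustness to the prior by moving posteriors into the interior of the best-response regions and restoring Bayes plausibility with fully revealing signals. IXZ extend this to endogenous priors. Theorem 1 refines their construction. We also borrow their use of full revelation, to absorb the belief errors that lie outside $W$.

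**Linear control and coding.** The subspaces we use are versions of the reachable and stabilizable subspaces of geometric control (Wonham, 1985). Controls that are linear in past disturbances are standard (Goulart et al., 2006). For restless bandits, Gast et al. (2021) and Hong et al. (2024) obtain exponentially small optimality gaps from policies that are locally linear around the solution of a linear program; the same cancellation in expectation drives our construction. Our converse solves an expectational difference equation forward, in the manner of Blanchard and Kahn (1980). The reduction to finite windows uses strong stationary times (Aldous and Diaconis, 1987) and markers (Keane and Smorodinsky, 1979).

## 3 Model

There are finite sets $\Omega$ of states and $A$ of actions, with $n=|\Omega|\ge2$. Let $\mathcal X=\Omega\times A$. In period $t$ the sender observes the state $\omega_t$ and recommends an action to a new receiver, who takes an action $a_t$. Writing $x_t=(\omega_t,a_t)$, the receiver gets $u(x_t)$, the sender gets $v(x_t)\in[0,1]$, and the next state is drawn from $p(\cdot|x_t)$. We let $\mathcal F_t$ be the $\sigma$-field generated by $(x_s)_{s\le t}$.

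Distributions are column vectors, and $e_\omega,e_x$ are unit vectors. Unless stated otherwise, norms, operator norms and distances refer to $\ell_1$. Let $H=\{y\in\mathbb R^\Omega:\sum_\omega y(\omega)=0\}$, and let $\|\cdot\|_H$ be the operator norm on $H$. Define $M,P:\mathbb R^{\mathcal X}\to\mathbb R^\Omega$ by
$$Mz(\omega)=\sum_a z(\omega,a),\qquad Pz=\sum_x z(x)\,p(\cdot|x).$$
If $x_t$ has law $z$, then $\omega_t$ has law $Mz$ and $\omega_{t+1}$ has law $Pz$.

### 3.1 Signaling Mechanisms

A *mechanism* in $\Sigma_k$ draws its recommendation from a distribution $\sigma(\cdot|x_{t-k},\dots,x_{t-1},\omega_t)$. Let $\Sigma=\bigcup_k\Sigma_k$. We call the history-independent mechanisms $\sigma\in\Sigma_0$ *rules*. For a rule $\sigma$, put $J_\sigma y(\omega,a)=y(\omega)\sigma(a|\omega)$, so that $Q_\sigma=PJ_\sigma$ is its transition matrix. We keep the standing assumption of IXZ.

**Assumption 1 (Unichain).** *For every rule $\sigma$, the chain $Q_\sigma$ is irreducible and aperiodic.*

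Fix $a_\omega\in\arg\max_a u(\omega,a)$ for each $\omega$, and let $f$ be the rule that recommends $a_\omega$. Let $\nu_f$ be its stationary distribution, and let $\tau=\max_\omega1/\nu_f(\omega)$.

### 3.2 Beliefs and Persuasiveness

A receiver follows recommendations when her belief about the pair (state, recommendation) lies in the convex cone
$$\mathcal K=\Big\{z\in\mathbb R^{\mathcal X}: z\ge0,\ \ \sum_\omega z(\omega,a)\big(u(\omega,a)-u(\omega,a')\big)\ge0\ \text{ for all }a,a'\Big\}.$$
Note that $J_fy\in\mathcal K$ for every $y\ge0$.

In the model $\Phi_\ell$, the receiver of period $t$ observes $(x_s)_{s\le t-\ell-1}$. A mechanism is *persuasive in $\Phi_\ell$* if, from every such history, running the mechanism forward gives $x_t$ a law in $\mathcal K$. Our mechanisms meet this requirement at every history, while our impossibility results use it only almost surely. By convexity, persuasiveness in $\Phi_\ell$ implies persuasiveness in $\Phi_{\ell+1}$.

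### 3.3 Sender's Persuasion Problem

The payoff of a mechanism is the expectation of $v$ under its invariant distribution, taking the best one if there are several. Let $\mathsf{OPT}(\Phi_\ell)$ be the supremum of the payoff over mechanisms in $\Sigma$ that are persuasive in $\Phi_\ell$. Let $\mathsf{OPT}(\Phi_\ell,\Sigma_0)$ be the same supremum over rules.

In the model $\Phi_{\mathsf{no}}$, the receivers' prior is the invariant distribution. By Proposition 1 of IXZ,
$$\mathsf{OPT}(\Phi_{\mathsf{no}})=\max\Big\{\langle v,z\rangle:\ z\in\mathcal K,\ Mz=Pz,\ \sum_xz(x)=1\Big\}.\tag{LP}$$
For every feasible $z$, the vector $Mz$ is stationary for some rule, and is therefore strictly positive. We study the loss
$$\Delta_\ell=\mathsf{OPT}(\Phi_{\mathsf{no}})-\mathsf{OPT}(\Phi_\ell),$$
which is nonnegative and nonincreasing in $\ell$.

## 4 Benchmarking History-independent Persuasion

We first examine how far rules can go. Proofs for this section are in Appendix A.

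### 4.1 A Sharper Robustness Bound

A rule $\sigma$ is *$\epsilon$-robustly persuasive* if $J_\sigma\mu\in\mathcal K$ for every belief $\mu$ within distance $\epsilon$ of its stationary distribution. For $\epsilon>0$, such a rule is persuasive in $\Phi_\ell$ for all large $\ell$. Let $\mathcal P_a$ be the set of beliefs at which $a$ is optimal for the receiver. In this subsection only, we impose the regularity assumption of IXZ, in the form in which their proof uses it.

**Assumption 2 (Regularity).** *There are $D>0$ and beliefs $\eta_a$ such that $\eta_a+y\in\mathcal P_a$ for all $a\in A$ and all $y\in H$ with $\|y\|\le D$.*

Let $s_f$ be the least positive singular value of $I-Q_f$. Let $w_{\min}$ be the least positive probability of an action in an optimal solution of (LP). The main theorem of IXZ gives an $\epsilon$-robustly persuasive rule that loses at most the fraction
$$\frac{2\epsilon}{w_{\min}D}\Big(1+\frac{2(1+\tau)\sqrt n}{s_f}\Big)\tag{1}$$
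of $\mathsf{OPT}(\Phi_{\mathsf{no}})$, whenever this fraction is below one.

Let $k$ be the least number of actions used by an optimal solution of (LP). Let $h_f$ be the largest expected time for the chain $Q_f$ to reach one state from another.

**Theorem 1.** *Under Assumption 2, for every $\epsilon\le D/(k(1+h_f))$ there is an $\epsilon$-robustly persuasive rule with payoff at least*
$$\Big(1-\frac{k(1+h_f)\,\epsilon}{D}\Big)\mathsf{OPT}(\Phi_{\mathsf{no}}).$$
*Moreover, $k\le\min\{n,|A|,1/w_{\min}\}$ and $h_f\le\sqrt2(\tau+\sqrt n)/s_f$.*

The fraction lost is always at most half of (1), and it stays bounded as $w_{\min}\to0$. The gain comes from giving every recommended action the same amount of protective mass, however often it is recommended.

### 4.2 Limits of History Independence

Rules cannot in general remove the loss altogether.

**Example 1.** Let $\Omega=A=\{0,1\}$ and $v(\omega,a)=a$. The receiver gets $u(\omega,0)=0$, $u(1,1)=1$ and $u(0,1)=-2$. Whatever the current state, the next state is $1$ with probability $0.9$ after action $0$, and with probability $0.4$ after action $1$. Both assumptions hold.

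**Proposition 1.** *In Example 1, $\mathsf{OPT}(\Phi_{\mathsf{no}})=27/35$. There is $c>0$ such that $\mathsf{OPT}(\Phi_\ell,\Sigma_0)\le27/35-c\,(4/17)^\ell$ for every $\ell$.*

We will see that $\Delta_1=0$ in this example. For $\ell\ge1$, the loss in Proposition 1 is thus due entirely to the restriction to rules.

## 5 Optimal Persuasion in Partial-history Information Models via Linear Control

We now allow all mechanisms in $\Sigma$ and drop Assumption 2. Proofs for this section are in Appendix B.

### 5.1 Belief Errors That Cost Nothing

Write the inequalities defining $\mathcal K$, including nonnegativity, as $c_i(z)\ge0$. Fix $z^*$ in the relative interior of the optimal set of (LP), and let $I_0=\{i:c_i(z^*)=0\}$. These are the constraints that are tight at every optimal solution. Let $S$ be the support of $z^*$, and let $\mathbb R^S$ be the space of vectors supported on $S$. Put
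$$\pi=Mz^*,\qquad\sigma^*(a|\omega)=z^*(\omega,a)/\pi(\omega),\qquad J=J_{\sigma^*},\qquad Q=Q_{\sigma^*}.$$
The perturbations of $z^*$ that preserve total mass and all tight constraints form the space
$$L=\Big\{d\in\mathbb R^{\mathcal X}:\ \sum_xd(x)=0,\ \ c_i(d)=0\text{ for all }i\in I_0\Big\}\subseteq\mathbb R^S.$$

A *path* from $y\in H$ is a sequence $(d_j)_{j\ge0}$ in $\mathbb R^{\mathcal X}$ such that
$$Md_0=y,\qquad Md_{j+1}=Pd_j\ \ (j\ge0),\qquad\sum_j\|d_j\|<\infty.$$
It describes how an error $y$ in the state distribution propagates under some response by the sender. Two kinds of error turn out to be harmless.

- Errors that can be *accommodated*: $V$ is the subspace of those $y\in H$ that have a path lying in $L$.
- Errors that can be *cancelled*: $R=R_0+QR_0+\dots+Q^{n-2}R_0$, where $R_0=\{Pd:d\in\mathbb R^S,\ Md=0\}$.

Let $W=V+R$.

**Lemma 1.** *We have $QR\subseteq R$ and $QW\subseteq W$. There are linear maps $F_j:W\to\mathbb R^S$, $j\ge0$, with $\sum_j\|F_j\|<\infty$, such that for every $y\in W$ the sequence $(F_jy)_j$ is a path from $y$ and $F_jy\in L$ for all $j\ge n-1$.*

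Thus $Q$ induces a map $\bar Q$ on $H/W$, with spectral radius below one. The loss will be governed by the mixing error modulo $W$,
$$\beta_\ell=\max_\omega\operatorname{dist}(Q^\ell e_\omega-\pi,\,W).$$
In the quotient norm, $\beta_\ell/2\le\|\bar Q^\ell\|\le\beta_\ell$. The quantity $\beta_\ell$ is never larger than the ordinary mixing error, and it is usually zero.

**Proposition 2.** *For every $u$ there is a polynomial in $p$, not identically zero on the set of kernels, such that $W=H$ for every $v$ whenever the polynomial does not vanish at $p$.*

Our lower bound is sharpest when undamped oscillations are absent. Using the subscript $\mathbb C$ for complexification, call an instance *resonant* if there are $\zeta\in\mathbb C$ and $d\in L_{\mathbb C}$ with
$$|\zeta|=1,\qquad Pd=\zeta Md,\qquad Md\notin V_{\mathbb C}.$$
For example, if actions do not affect transitions, then $Pd=QMd$ and the instance is not resonant.

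### 5.2 The Cost of Stale Information

The statement uses a few constants. Let $m_f\ge1$ be the least integer such that all entries of $Q_f^{m_f}$ are positive, and put
$$\ell_f=n+m_f-2,\qquad\Gamma_f=\tau\sqrt n\sum_{j\ge0}\|Q_f^j\|_H.$$
These depend only on the chain $Q_f$. Let $t_*$ be the least $t$ with $\|Q^t\|_H\le1/4$. Let $\Pi:H\to W$ be the orthogonal projection, and put
$$\Gamma=\max\Big\{1,\sum_j\|F_j\Pi\|_H\Big\},\qquad r=\min_{i\notin I_0}\frac{c_i(z^*)}{\|c_i\|_\infty}.$$

**Theorem 2.** *Under Assumption 1 alone, the following hold.*

*(a) For all sufficiently large $\ell$,*
$$\mathsf{OPT}(\Phi_\ell)\ge\big(1-4\Gamma_f\,\beta_{\ell-\ell_f}\big)\,\mathsf{OPT}(\Phi_{\mathsf{no}}).$$

*(b) If $\beta_m=0$ and $m\ge t_*\lceil\log_2(32\,t_*\Gamma/r)\rceil$, then*
$$\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}(\Phi_{\mathsf{no}})\qquad\text{for all }\ell\ge m+\ell_f.$$

*(c) There is $c>0$, depending only on the instance, such that $\Delta_\ell\ge c\,\beta_{\ell+1}^{4n}$ for all $\ell\ge0$. If the instance is not resonant, then $\Delta_\ell\ge c\,\beta_{\ell+1}$ for all $\ell\ge0$.*

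Neither $D$ nor $w_{\min}$ appears in the bound of part (a). Small probabilities in $z^*$ affect only the lag from which the guarantees apply, and the margin $r$ enters the threshold in part (b) logarithmically.

The map $\bar Q$ is nilpotent exactly when $\beta_{n-1}=0$. Otherwise, its Jordan form gives $\beta_\ell=\Theta(\ell^{j_0-1}\rho^\ell)$. Here $\rho\in(0,1)$ is the spectral radius of $\bar Q$, and $j_0$ is the size of its largest Jordan block with an eigenvalue of modulus $\rho$. Theorem 2 and Proposition 2 therefore give the following dichotomy.

**Corollary 1.** *We have $\mathsf{OPT}(\Phi_\ell)=\mathsf{OPT}(\Phi_{\mathsf{no}})$ for some finite $\ell$ if and only if $\bar Q$ is nilpotent. For all $u$ and $v$, this holds on an open dense set of kernels of full Lebesgue measure. If $\bar Q$ is not nilpotent, then $\Delta_\ell=e^{-\Theta(\ell)}$. If in addition the instance is not resonant, then $\Delta_\ell=\Theta(\ell^{j_0-1}\rho^\ell)$.*

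Both alternatives occur. In Example 1 above, $R=H$. In Example 1 of IXZ, the optimal rule always recommends an action that flips a binary state with probability $0.8$, and the receiver is indifferent at the stationary prior. There $L=\{0\}$ and $W=\{0\}$, so the instance is not resonant and $\Delta_\ell=\Theta(0.6^\ell)$.

### 5.3 The Construction and the Role of Memory

IXZ point out a circularity in designing mechanisms for $\Phi_\ell$: whatever window the mechanism uses, the receivers' beliefs depend on a longer one. We avoid it by first ignoring the restriction to finite windows.

A *plan* recommends an action in each period $t\ge0$ as a randomized function of $(x_0,\dots,x_{t-1},\omega_t)$. For plans, $\mathcal F_t$ is trivial when $t<0$. A plan is *$\ell$-obedient from $\mu$* if, when $\omega_0\sim\mu$,
$$\mathbf E[e_{x_t}\mid\mathcal F_{t-\ell-1}]\in\mathcal K\quad\text{almost surely, for every }t\ge0.$$

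**Lemma 2.** *Suppose a plan is $\ell$-obedient from some $\mu$ and has $\mathbf Ev(x_t)=g$ for all $t$. Let $\ell'=\ell+m_f-1$. Then:*

*(i) there is a plan that, from every initial state, is $\ell'$-obedient and has $\mathbf Ev(x_t)\to g$;*

*(ii) $\mathsf{OPT}(\Phi_{\ell'})\ge g$.*

The plan behind Theorem 2 fixes the rule for each period $m$ periods in advance. Each new observation changes the sender's forecast of the state by a small vector of mean zero. She responds to the component in $W$ with the path from Lemma 1. After $n-1$ steps this path lies in $L$, and only then do the receivers learn the observation. The remaining component is absorbed by a small reserve of full revelation.

Under the conditions of Theorem 2(b) no reserve is needed. Lemma 2(i) then gives a plan that is obedient from every initial state and whose long-run average payoff is exactly $\mathsf{OPT}(\Phi_{\mathsf{no}})$. A mechanism in $\Sigma$ cannot always attain the value of the sender's problem.

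**Proposition 3.** *In Example 1, $\mathsf{OPT}(\Phi_1)=\mathsf{OPT}(\Phi_{\mathsf{no}})=27/35$. However, every mechanism in $\Sigma$ that is persuasive in $\Phi_1$ has payoff strictly below $27/35$.*

## 6 Conclusion

For almost every Markov persuasion process, sufficiently old information in the receivers' hands does not lower the sender's value. In the remaining instances, the loss comes from the modes of the chain that she can neither cancel nor accommodate. History-independent mechanisms admit a better guarantee than was known, but they can pay for belief errors that a sender with memory removes for free.

Two questions remain. We have not determined the exact exponent of the loss in resonant instances where $\bar Q$ is not nilpotent. Also, the windows produced by Lemma 2 are very long, and we do not know how much memory is needed to come within a given distance of $\mathsf{OPT}(\Phi_\ell)$.

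## A Proofs from Section 4

*Proof of Theorem 1.* Let $z$ be an optimal solution of (LP) that uses a set $A_+$ of $k$ actions.

**Construction.** For $a\in A_+$, let $z^a=\eta_a\otimes e_a$ be the law of $(\omega,a)$ when $\omega\sim\eta_a$. Start the chain $Q_f$ from $Pz^a$, and stop it on reaching an independent target drawn from $\eta_a$. Let $y_a\ge0$ be the vector of expected visits strictly before stopping. Then $\|y_a\|\le h_f$. Counting visits up to and including the stopping time gives
$$y_a+\eta_a=Pz^a+Q_fy_a.$$
Hence $M$ and $P$ agree on $z^a+J_fy_a$. Put
$$\delta=\frac\epsilon D\sum_{a\in A_+}(1+\|y_a\|),\qquad\hat z=(1-\delta)z+\frac\epsilon D\sum_{a\in A_+}(z^a+J_fy_a).$$
We have $\delta\le k(1+h_f)\epsilon/D\le1$, so $\hat z$ is a probability vector with $M\hat z=P\hat z$. It is the invariant distribution of the rule $\hat\sigma(a|\omega)=\hat z(\omega,a)/M\hat z(\omega)$. Since $v\ge0$, the payoff of $\hat\sigma$ is at least $(1-\delta)\mathsf{OPT}(\Phi_{\mathsf{no}})$.

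**Robustness.** Let $\mu=M\hat z+y$ be a belief with $\|y\|\le\epsilon$. Fix $a,a'$ and put $g=u(\cdot,a)-u(\cdot,a')$. We must show that $\sum_\omega\mu(\omega)\hat\sigma(a|\omega)g(\omega)\ge0$. This is clear if $g\ge0$. It is also clear if $a\notin A_+$, since $a$ is then recommended only in states where it is optimal.

In the remaining case, let $o=\max g-\min g$. Apply Assumption 2 to the perturbation that moves mass $D/2$ from a maximizer of $g$ to a minimizer. This gives $\langle\eta_a,g\rangle\ge Do/2$. In particular $\min g<0\le\max g$, so $\hat\sigma(a|\cdot)g$ takes values in $[\min g,\max g]$. As $y\in H$, and $z$ and the vectors $J_fy_b$ lie in $\mathcal K$,
$$\sum_\omega\mu(\omega)\hat\sigma(a|\omega)g(\omega)\ \ge\ \sum_\omega\hat z(\omega,a)g(\omega)-\frac{\epsilon o}2\ \ge\ \frac\epsilon D\langle\eta_a,g\rangle-\frac{\epsilon o}2\ \ge\ 0.$$

**Bounds on $k$ and $h_f$.** Clearly $k\le|A|$ and $k\le1/w_{\min}$. Now fix the posteriors of an optimal solution and optimize over their weights. This linear program has at most $n$ independent equality constraints, because the $n$ balance equations sum to zero. A basic optimal solution shows that $k\le n$.

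For $\omega\ne\omega'$, let $y^0$ be the vector of expected visits of $Q_f$, started at $\omega$, before it reaches $\omega'$. Then $(I-Q_f)y^0=e_\omega-e_{\omega'}$ and $y^0(\omega')=0$. The solution $y^1$ of the same equation with least Euclidean norm has $\|y^1\|_2\le\sqrt2/s_f$. The kernel of $I-Q_f$ is spanned by $\nu_f$, so
$$y^0=y^1-\frac{y^1(\omega')}{\nu_f(\omega')}\,\nu_f.$$
The expected hitting time $\|y^0\|$ is therefore at most $(\sqrt n+\tau)\sqrt2/s_f$. ∎

*Proof of Proposition 1.* Let $z$ be a probability vector with $Mz=Pz$, and let $w$ be the probability it gives to action $0$. The payoff is $1-w$, and state $1$ has probability $\pi_1=0.4+0.5w$. The obedience constraint for action $1$ is $\langle u,z\rangle\ge0$, and direct substitution gives
$$\langle u,z\rangle+3z(1,0)=3.5\,(w-8/35).\tag{2}$$
So the unique optimum of (LP) has value $27/35$ and is given by
$$z^*(0,0)=\tfrac8{35},\qquad z^*(0,1)=\tfrac9{35},\qquad z^*(1,1)=\tfrac{18}{35},\qquad z^*(1,0)=0.$$

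By monotonicity in $\ell$, it suffices to prove the second claim for large $\ell$. Let the rule $\sigma$ be persuasive in $\Phi_\ell$, with invariant distribution $z$ and loss $G=w-8/35$. We may assume $G\le(4/17)^\ell$. By (2), $z=z^*+O(G)$ and $\langle u,z\rangle\le3.5G$. The second eigenvalue of $Q_\sigma$ is
$$\lambda=\tfrac12\big(\sigma(0|1)-\sigma(0|0)\big)=-\tfrac4{17}+O(G).$$

A receiver's probability for state $1$ is $\pi_1+\lambda^\ell(0.9-\pi_1)$ or $\pi_1+\lambda^\ell(0.4-\pi_1)$, according to the last action she observes. For large $\ell$ both cases have positive probability, and one of these numbers is at most $\pi_1-|\lambda|^\ell/10$. As a function of this probability, the obedience expression for action $1$ is affine with slope $\sigma(1|1)+2\sigma(1|0)\ge1$, and equals $\langle u,z\rangle$ at $\pi_1$. Hence $3.5G\ge|\lambda|^\ell/10$. Since $\ell G\to0$, we have $|\lambda|^\ell\ge\frac12(4/17)^\ell$ for large $\ell$. ∎

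## B Proofs from Section 5

### B.1 Proofs from Section 5.1

*Proof of Lemma 1.* Since $R_0\subseteq H$ and $\dim H=n-1$, the Cayley–Hamilton theorem gives $QR\subseteq R$. Let $y\in V$ have a path $(d_j)$ in $L$. Then $Pd_0\in V$, and
$$Qy=Pd_0-P(d_0-Jy)\in V+R_0.$$
Thus $QW\subseteq W$.

Now let $y\in R$. As $Q^{n-1}y\in R$, there are $b_0,\dots,b_{n-2}\in\mathbb R^S\cap\ker M$ with
$$Q^{n-1}y+\sum_{j=0}^{n-2}Q^{n-2-j}Pb_j=0.$$
Put $y_0=y$, and for $j\le n-2$ put $d_j=Jy_j+b_j$ and $y_{j+1}=Pd_j$. Then $y_{n-1}=0$. Setting $d_j=0$ for $j\ge n-1$ gives a path from $y$ in $\mathbb R^S$.

Choose a basis of $W$ inside $V\cup R$. Give each basis vector either a path in $L$ or the path just constructed, and extend linearly. ∎

*Proof of Proposition 2.* We exhibit finitely many polynomials, depending only on $u$ and not identically zero on the set of kernels, one of which vanishes whenever $W\ne H$. Their product is the required polynomial.

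Suppose first that $S$ contains $(\omega,a)$ and $(\omega,a')$ with $a\ne a'$. Choose a deterministic rule $\sigma$ supported on $S$ that plays $a$ at $\omega$. Let $b=p(\cdot|\omega,a')-p(\cdot|\omega,a)\in R_0$. The range of $Q_\sigma-Q$ lies in $R_0$, so $R$ is invariant under $Q_\sigma$. If $W\ne H$, the determinant of $b,Q_\sigma b,\dots,Q_\sigma^{n-2}b$ in a fixed basis of $H$ must vanish. For each choice of $(\sigma,\omega,a')$ this determinant is a polynomial in $p$. It is nonzero when $Q_\sigma$ is a cyclic permutation of $\Omega$ and $p(\cdot|\omega,a')=e_\omega$.

Suppose instead that $\sigma^*$ is a deterministic rule $\sigma$. If every $c_i$ with $i\in I_0$ vanishes on $\mathbb R^S$, then $(JQ^jy)_j$ is a path in $L$ for every $y\in H$, and $W=H$. Otherwise, one of the finitely many nonzero functionals $c_i\circ J_\sigma$ vanishes at $\pi$. The vector of diagonal cofactors of $I-Q_\sigma$ is a nonzero multiple of $\pi$. Applying the functional to this vector gives a polynomial that vanishes at $p$. The polynomial is nonzero at any kernel with $p(\cdot|x)=\mu$ for all $x$, where $\mu>0$ and $c_i(J_\sigma\mu)\ne0$. ∎

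### B.2 Proofs from Section 5.2

*Proof of Theorem 2(a) and (b).* For $m\ge1$, put
$$\varepsilon=2^{1-\lfloor m/t_*\rfloor},\qquad\delta=4\Gamma_f\beta_m.$$
Assume that
$$16t_*\Gamma\varepsilon\le r,\qquad32t_*\delta\le r,\qquad16\Gamma_fm\varepsilon\,\delta\le r\delta.\tag{3}$$
These inequalities hold for all large $m$. They also hold under the hypotheses of (b), where $\delta=0$. Note that $r\le\min_{x\in S}z^*(x)\le\min_\omega\pi(\omega)$.

Let $\bar z=(1-\delta)z^*+\delta J_f\nu_f$, so that $M\bar z=P\bar z$. We construct a plan that is $(m+n-1)$-obedient from $M\bar z$, and under which every $x_t$ has law $\bar z$. Since $\langle v,\bar z\rangle\ge(1-\delta)\mathsf{OPT}(\Phi_{\mathsf{no}})$, both claims then follow from Lemma 2(ii), which is proved independently in Section B.3.

**Construction of the plan.** Define linear maps on $H$ by
$$B_j=F_j\Pi+J_fQ_f^j(I-\Pi).$$
They satisfy $MB_0=I$ and $MB_{j+1}=PB_j$. In period $t$ the plan uses a rule $\sigma_t$, whose transition matrix we denote by $Q_t$.

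For $0\le t\le m$, put $q_t=M\bar z$ and $\xi_t=0$. For $t>m$, put
$$q_t=Q_{t-1}\cdots Q_{t-m}Pe_{x_{t-m-1}},\qquad\xi_t=q_t-Pz_{t-1}.$$
For all $t\ge0$, put
$$z_t=\bar z+\sum_{j=0}^tB_j\xi_{t-j},\qquad\sigma_t(a|\omega)=\frac{z_t(\omega,a)}{q_t(\omega)}.$$
We have $Mz_t=q_t$. This is immediate for $t\le m$, and for $t>m$ the identities for $B_j$ give $Mz_t=\xi_t+Pz_{t-1}$.

**The plan is well defined.** We prove by induction on $t$ that, along every history,
$$\|\xi_t\|\le\varepsilon,\qquad\Gamma_f\operatorname{dist}(\xi_t,W)\le\delta,\tag{4}$$
$$z_t\ge z^*/2,\qquad z_t(\mathcal X\setminus S)\le\delta,\qquad\|Q_t-Q\|\le\frac1{4t_*}.\tag{5}$$
The first inequality in (5), together with $Mz_t=q_t$, shows that $\sigma_t$ is a rule.

Suppose that (4) holds up to time $t$. Decompose
$$z_t=\underbrace{(1-\delta)z^*+\sum_jF_j\Pi\xi_{t-j}}_{z'}+\underbrace{J_f\Big(\delta\nu_f+\sum_jQ_f^j(I-\Pi)\xi_{t-j}\Big)}_{z''}.\tag{6}$$
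For $\xi\in H$ we have $\|(I-\Pi)\xi\|\le\sqrt n\operatorname{dist}(\xi,W)$. So the sum inside $z''$ lies in $H$ and has norm at most $\delta/\tau$. Hence $z''$ lies in $\mathcal K$ and has mass $\delta$.

The vector $z'$ is supported on $S$, and $\|z'-z^*\|\le\delta+\Gamma\varepsilon\le r/2$. By the definition of $r$,
$$c_i(z')\ge c_i(z^*)/2\qquad\text{for all }i\notin I_0.\tag{7}$$
This proves the first two parts of (5). Also $\|z_t-z^*\|\le2\delta+\Gamma\varepsilon\le r/(8t_*)$, and therefore
$$\|Q_t-Q\|\le\max_\omega\|\sigma_t(\cdot|\omega)-\sigma^*(\cdot|\omega)\|\le\frac{2\|z_t-z^*\|}{\min_\omega\pi(\omega)}\le\frac1{4t_*}.$$

Next suppose that (5) holds before time $t$. We prove (4) at time $t$, and may assume $t>m$. Any product of $t_*$ stochastic matrices within $1/(4t_*)$ of $Q$ is within $1/4$ of $Q^{t_*}$, and so has norm at most $1/2$ on $H$. A product of $j$ such matrices thus has norm at most $2^{-\lfloor j/t_*\rfloor}$ on $H$.

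Both $q_t$ and $Pz_{t-1}=Q_{t-1}q_{t-1}$ are images of probability vectors under $Q_{t-1}\cdots Q_{t-m}$. Hence $\xi_t=Q_{t-1}\cdots Q_{t-m}y$, where $y$ is a difference of two probability vectors. This gives $\|\xi_t\|\le\varepsilon$. Telescoping,
$$\xi_t=Q^my+\sum_{i=1}^mQ^{i-1}(Q_{t-i}-Q)\,Q_{t-i-1}\cdots Q_{t-m}\,y.$$
The first term is within $2\beta_m$ of $W$.

For the $i$-th term of the sum, modify $\sigma_{t-i}$ by moving, in each state, its mass outside $S$ to an action in $S$. Let $Q'$ be the resulting transition matrix. The range of $Q'-Q$ lies in $R_0$, so this part contributes a vector in $W$. The range of $Q_{t-i}-Q'$ lies in $H$, and $\|Q_{t-i}-Q'\|\le4\delta/r$ by (5). Since
$$\lfloor(i-1)/t_*\rfloor+\lfloor(m-i)/t_*\rfloor\ge\lfloor m/t_*\rfloor-1,$$
the $i$-th term is within $8\delta\varepsilon/r$ of $W$. By (3),
$$\Gamma_f\operatorname{dist}(\xi_t,W)\le2\Gamma_f\beta_m+8\Gamma_fm\varepsilon\delta/r\le\delta.$$
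This completes the induction.

**Payoff and obedience.** Let $\omega_0\sim M\bar z$. The objects $q_t,\xi_t,z_t,\sigma_t$ are $\mathcal F_{t-m-1}$-measurable. Given $\mathcal F_{t-m-1}$, the rules for all periods up to $t$ are therefore fixed, and
$$q_t=\mathbf E[e_{\omega_t}\mid\mathcal F_{t-m-1}],\qquad z_t=\mathbf E[e_{x_t}\mid\mathcal F_{t-m-1}].$$
It follows that $\mathbf E[q_t\mid\mathcal F_{t-m-2}]=Pz_{t-1}$ for $t>m$, so $\mathbf E[\xi_t\mid\mathcal F_{t-m-2}]=0$ for all $t$. Consequently $x_t$ has law $\mathbf Ez_t=\bar z$, and
$$\mathbf E[e_{x_t}\mid\mathcal F_{t-m-n}]=\bar z+\sum_{j=n-1}^tB_j\xi_{t-j}.$$
Decompose this vector as in (6), with the sums restricted to $j\ge n-1$. The same estimates give $z''\in\mathcal K$ and (7). Every remaining term $F_j\Pi\xi_{t-j}$ lies in $L$, so $c_i(z')=0$ for $i\in I_0$. Thus $z'\in\mathcal K$ as well, and the plan is $(m+n-1)$-obedient. ∎

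*Proof of Theorem 2(c).* Below, $C$ and $c$ denote positive constants that depend only on the instance. Take a mechanism that is persuasive in $\Phi_\ell$, and the stationary process $(x_t)_{t\in\mathbb Z}$ defined by any of its invariant distributions. Let $G=\mathsf{OPT}(\Phi_{\mathsf{no}})-\mathbf Ev(x_t)$. It suffices to prove the stated bounds for $G$. Put
$$\mathcal G_t=\mathcal F_{t-\ell-1},\qquad z_t=\mathbf E[e_{x_t}\mid\mathcal G_t]\in\mathcal K,\qquad\xi_{t+1}=Mz_{t+1}-Pz_t.$$
Then $\xi_{t+1}$ is $\mathcal G_{t+1}$-measurable and $\mathbf E[\xi_{t+1}\mid\mathcal G_t]=0$. We write $[\cdot]_V$ and $[\cdot]_W$ for classes in $H/V$ and $H/W$, and put $\chi_t=[\xi_t]_V$.

**A small loss keeps $z_t-z^*$ close to $L$.** Every feasible point $z$ of (LP) satisfies
$$\sum_{i\in I_0}c_i(z)\le C\big(\mathsf{OPT}(\Phi_{\mathsf{no}})-\langle v,z\rangle\big).$$
Indeed, both sides are affine, the left side vanishes at optimal vertices, and the bracket is positive at the finitely many other vertices.

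Apply this to the feasible point $\mathbf Ez_t$. For $i\in I_0$ we have $c_i(z_t)=|c_i(z_t-z^*)|$. On vectors of total mass zero, $\sum_{i\in I_0}|c_i(\cdot)|$ is a seminorm with kernel $L$. Hence
$$\mathbf E\operatorname{dist}(z_t-z^*,L)\le CG,\qquad\mathbf P(x_t\notin S)\le CG.\tag{8}$$

**Dynamics modulo $W$.** The linear map $Yz=[Pz-QMz]_W$ vanishes on $\mathbb R^S$. So $\mathbf E\|Ye_{x_t}\|\le CG$ by (8). Let $\bar y_t=[Mz_t-\pi]_W$. Iterating the identity
$$\mathbf E\big[[e_{\omega_{s+1}}-\pi]_W\mid\mathcal F_s\big]=\bar Q[e_{\omega_s}-\pi]_W+Ye_{x_s}$$
gives
$$\bar y_t=\bar Q^{\ell+1}[e_{\omega_{t-\ell-1}}-\pi]_W+\sum_{j=0}^\ell\bar Q^j\,\mathbf E[Ye_{x_{t-1-j}}\mid\mathcal G_t].$$
By compactness, the entries of $Mz$ are bounded away from zero on the feasible set of (LP). Since $\sum_j\|\bar Q^j\|<\infty$, we obtain $\mathbf E\|\bar y_t\|\ge c\beta_{\ell+1}-CG$.

On the other hand, $\bar y_{t+1}=\bar Q\bar y_t+Yz_t+[\xi_{t+1}]_W$. Iterating into the past, and using stationarity and $V\subseteq W$, gives $\mathbf E\|\bar y_t\|\le C(G+\mathbf E\|\chi_0\|)$. Therefore
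$$\beta_{\ell+1}\le C\big(G+\mathbf E\|\chi_0\|\big).\tag{9}$$

**Dynamics modulo $V$.** Let $T$ be the map of Lemma 3 below. Put
$$y_t=[Mz_t-\pi]_V,\qquad\varrho_t=[M(z_t-z^*)]_V-T[P(z_t-z^*)]_V.$$
The vector $\varrho_t$ is a fixed linear function of $z_t-z^*$ that vanishes on $L$. So $\|\varrho_t\|\le C$, and $\mathbf E\|\varrho_t\|\le CG$ by (8). Moreover,
$$y_t=T\,\mathbf E[y_{t+1}\mid\mathcal G_t]+\varrho_t,\qquad\chi_{t+1}=y_{t+1}-\mathbf E[y_{t+1}\mid\mathcal G_t].\tag{10}$$
Split $H/V$ into the two $T$-invariant subspaces belonging to the eigenvalues of modulus less than one and equal to one. Equations (10) hold in each component. We treat the components separately, keeping the same symbols.

On the first component, choose a norm in which $T$ is a strict contraction. Jensen's inequality and stationarity then give $\mathbf E\|y_t\|\le CG$, and hence $\mathbf E\|\chi_t\|\le CG$. If the instance is not resonant, this is the only component, and (9) yields $G\ge c\beta_{\ell+1}$.

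On the second component, let $U=T^{-1}$. Let $|\cdot|$ be the Euclidean norm of the coordinates in a complex Jordan basis of $U$. For $N\ge1$, iterating (10) gives
$$y_N+\sum_{j=1}^NU^j\varrho_{N-j}=U^Ny_0+\sum_{j=0}^{N-1}U^j\chi_{N-j}.$$
The terms on the right are orthogonal in $L^2$. On the left, $y_N$ is bounded, $\|U^j\|\le Cj^{n-1}$, and $\mathbf E|\varrho_t|^2\le CG$. By stationarity,
$$\sum_{j=0}^{N-1}\mathbf E|U^j\chi_0|^2\le C(1+N^{2n}G).\tag{11}$$

Each coordinate of $U^j\chi_0$ has the form $\zeta^j\varphi(j)$, where $|\zeta|=1$ and $\varphi$ is a polynomial of degree less than $n$. All such polynomials satisfy
$$\sum_{j=0}^{N-1}|\varphi(j)|^2\ge cN|\varphi(0)|^2.$$
For large $N$, this follows by expanding $\varphi$ in powers of $j/N$: the Gram matrices $\big(N^{-1}\sum_{j<N}(j/N)^{a+b}\big)_{0\le a,b<n}$ converge to the positive definite Hilbert matrix. For bounded $N$, the term $j=0$ suffices.

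Thus (11) gives $\mathbf E|\chi_0|^2\le C(1+N^{2n}G)/N$. Take $N=\lceil G^{-1/(2n)}\rceil$, or let $N\to\infty$ if $G=0$. We get $\mathbf E|\chi_0|\le CG^{1/(4n)}$. Combining the two components in (9), and using $G\le1$, gives $\beta_{\ell+1}\le CG^{1/(4n)}$. ∎

The preceding proof relied on the following fact.

**Lemma 3.** *There is a linear map $T$ on $H/V$ such that $[Md]_V=T[Pd]_V$ for all $d\in L$, and whose eigenvalues have modulus at most one. If the instance is not resonant, they all have modulus less than one.*

*Proof.* If $d\in L$ and $Pd\in V$, then placing $d$ in front of a path in $L$ from $Pd$ shows that $Md\in V$. So $[Pd]_V\mapsto[Md]_V$ is a well-defined linear map on $E=\{[Pd]_V:d\in L\}$. Extend it arbitrarily to a map $T_1$ on $H/V$, and let $Z$ be a linear map on $H/V$ with kernel $E$.

We use the pole assignment theorem in its observer form (Wonham, 1985, Chapters 2 and 3). It states that if $E_\infty$ is the largest $T_1$-invariant subspace of $\ker Z$, then there is a linear map $K$ such that $T=T_1+KZ$ induces a nilpotent map on the quotient by $E_\infty$. This $T$ agrees with $T_1$ on $E$, and each of its nonzero eigenvalues has an eigenvector in $E_{\mathbb C}$.

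Let $1/\zeta$ be such an eigenvalue. Then there is $d\in L_{\mathbb C}$ with $Md\notin V_{\mathbb C}$ and $Pd=\zeta Md+y$ for some $y\in V_{\mathbb C}$. Let $(b_j)$ be a path in $L_{\mathbb C}$ from $y$.

If $|\zeta|<1$, put $d_0=d$ and $d_{j+1}=\zeta d_j+b_j$. This sequence is summable, and $Md_{j+1}=Pd_j$ by induction. Thus $Md\in V_{\mathbb C}$, a contradiction.

If $|\zeta|=1$, put $d'=d+\sum_{j\ge0}\zeta^{-j-1}b_j\in L_{\mathbb C}$. Then
$$Pd'=\zeta Md+\sum_{j\ge0}\zeta^{-j}Mb_j=\zeta Md'.$$
Each $Mb_j$ lies in $V_{\mathbb C}$, so $Md'\notin V_{\mathbb C}$. Hence the instance is resonant. ∎

### B.3 Proofs from Section 5.3

*Proof of Lemma 2.* Call the given plan $\gamma$.

**Part (i).** Fix the initial state, and let $\alpha>0$ be the least entry of $Q_f^{m_f}$. The sender uses the rule $f$ until a private random time $\theta$. From then on she follows $\gamma$, treating $\theta$ as period $0$. At each time $s\in\{m_f,2m_f,\dots\}$, if she has not yet switched, she observes $\omega_s$ and sets $\theta=s$ with probability
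$$\frac{\alpha\,\mu(\omega_s)}{(Q_f^{m_f}e_{\omega_{s-m_f}})(\omega_s)}\le1.$$
Then
$$\mathbf P(\theta=s,\ \omega_s=\omega\mid\mathcal F_{s-m_f},\ \theta>s-m_f)=\alpha\mu(\omega).\tag{12}$$
So $\theta/m_f$ is geometric, and $\omega_\theta$ has law $\mu$ given $\theta$. Hence $\mathbf Ev(x_t)\to g$.

For obedience, fix $t$ and an event $B\in\mathcal F_{t-\ell'-1}$. We show that $\mathbf E[\mathbf 1_Be_{x_t}]\in\mathcal K$ by splitting according to the value of $\theta$.

- On $\{\theta>t\}$, the rule $f$ is used, so $e_{x_t}\in\mathcal K$.
- Suppose $0\le t-s\le\ell$. Then $t-\ell'-1\le s-m_f$. By (12), $\omega_s$ has law $\mu$ given $B\cap\{\theta=s\}$. The conditional law of $x_t$ is thus the law of $x_{t-s}$ under $\gamma$, which lies in $\mathcal K$.
- Suppose $t-s>\ell$. Condition on $\theta=s$ and on $\mathcal F_{t-\ell-1}$, which contains $B$. The law of $x_t$ is the one that $\gamma$ gives after the history $(x_s,\dots,x_{t-\ell-1})$. This history has positive probability under $\gamma$ from $\mu$, so the law lies in $\mathcal K$.

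Now define a plan $\gamma'$ by the conditional law of $a_t$ given $(x_0,\dots,x_{t-1},\omega_t)$. It generates the same process without reference to $\theta$, which proves (i).

At histories that have probability zero from their initial state, let $\gamma'$ use $f$. Every continuation of such a history also has probability zero. So running $\gamma'$ forward from *any* observed history $(x_0,\dots,x_{t-\ell'-1})$ gives $x_t$ a law in $\mathcal K$.

**Part (ii): the mechanism.** We restart $\gamma'$ at rare times that can be read from the distant past. For each $x\in\mathcal X$, let $\phi(x)$ be a least likely state in the support of $p(\cdot|x)$. Say that period $i$ *matches* if $\omega_{i+1}=\phi(x_i)$. Let $p_{\min}$ be the least positive transition probability. We claim that under any mechanism, conditionally on the history up to and including $\omega_i$,
$$p_{\min}^b\le\mathbf P(\text{periods }i,\dots,i+b-1\text{ all match})\le2^{-\lfloor b/n\rfloor}.\tag{13}$$

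The lower bound is clear. For the upper bound, any $n$ consecutive transitions contain a simple cycle of states. If every transition on this cycle had probability one, some deterministic rule would violate Assumption 1. So along any $n$ consecutive matching periods, some factor $p(\phi(x)|x)$ is below one, and hence at most $1/2$. Along matching periods the actions determine the states. The products of the recommendation probabilities therefore sum to one over the action sequences. Thus $n$ consecutive matches have conditional probability at most $1/2$, and (13) follows.

Fix integers $b,N\ge1$, and let $\Lambda=N+\ell'$. Call time $s$ *marked* if periods $s-\Lambda-b,\dots,s-\Lambda-1$ all match. In period $t$, the mechanism looks for the last marked time $s\in\{t-N+1,\dots,t\}$. If there is one, it recommends as $\gamma'$ does after $(x_s,\dots,x_{t-1},\omega_t)$. Otherwise it uses $f$. This mechanism belongs to $\Sigma_{N+\Lambda+b}$.

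**Persuasiveness.** All marks up to time $t$ are determined by $\mathcal F_{t-\Lambda}$, so the receiver of period $t$ knows them. If the window contains no mark, she faces $f$ and obeys. Otherwise she knows the last mark $s$, and knows that $\gamma'$ runs without interruption from $s$ to $t$.

If $t-\ell'-1\ge s$, her belief is obtained by running $\gamma'$ forward from $(x_s,\dots,x_{t-\ell'-1})$. If $t-\ell'-1<s$, her belief is a mixture, over $\omega_s$, of the laws of $x_{t-s}$ under $\gamma'$ started at $\omega_s$. In both cases it lies in $\mathcal K$.

**Payoff.** Fix $\eta\in(0,1/2)$. Choose $t_0$ so that $\gamma'$ has $\mathbf Ev(x_j)\ge(1-\eta)g$ for all $j\ge t_0$ and all initial states. Using (13), choose $b$, and then $N>t_0$, such that
$$t_0\,2^{-\lfloor b/n\rfloor}\le\eta,\qquad(1-p_{\min}^b)^{\lfloor N/b\rfloor}\le\eta.$$
Under any invariant distribution, the last mark $s\le t$ then satisfies $t_0\le t-s<N$ with probability at least $1-2\eta$. For each such $s$, the event that $s$ is the last mark belongs to $\mathcal F_{t-\Lambda}\subseteq\mathcal F_{s-1}$. Conditioning on it affects the run of $\gamma'$ only through its initial state. The payoff is therefore at least $(1-2\eta)(1-\eta)g$. Letting $\eta\to0$ proves (ii). ∎

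*Proof of Proposition 3.* Consider a process in which action $0$ is never taken in state $1$. Recommendations of action $0$ are then always obeyed. Put
$$p_t=\mathbf P(\omega_t=1\mid\mathcal F_{t-1}),\qquad w_t=\mathbf P(a_t=0\mid\mathcal F_{t-1}).$$
The sender can choose any $w_t\in[0,1-p_t]$. Let
$$g_t=\mathbf E[u(x_t)\mid\mathcal F_{t-1}]=3p_t-2+2w_t.$$
Obedience at lag one is the condition $\mathbf E[g_t\mid\mathcal F_{t-2}]\ge0$.

**The value.** Start with $p_0=18/35$ and $w_0=8/35$, so that $g_0=0$. Define
$$w_{t+1}=\begin{cases}0&\text{if }a_t=0,\\[2pt]\dfrac{0.4-0.75w_t}{1-w_t}&\text{if }a_t=1.\end{cases}$$
By induction $w_t\in[0,0.4]$. These choices are feasible, because $1-p_{t+1}=0.6$ after action $1$. We have
$$\mathbf E[w_{t+1}\mid\mathcal F_{t-1}]=0.4-0.75w_t,\qquad\mathbf E[p_{t+1}\mid\mathcal F_{t-1}]=0.4+0.5w_t.$$
Hence $\mathbf E[g_{t+1}\mid\mathcal F_{t-1}]=0$ and $\mathbf Ew_t=8/35$ for all $t\ge0$. The plan is $1$-obedient and earns $27/35$ in expectation in every period. Here $m_f=1$, so Lemma 2 gives $\mathsf{OPT}(\Phi_1)=27/35$.

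**Non-attainment.** Suppose that a mechanism in $\Sigma$ is persuasive in $\Phi_1$ and has a stationary process with payoff $27/35$. By (2), the pair $(1,0)$ has probability zero and $\mathbf Eg_t=0$. Obedience then forces $\mathbf E[g_{t+1}\mid\mathcal F_{t-1}]=0$ almost surely. The constraint $0\le w_t\le1-p_t$ gives
$$g_t\in[0.7,\,0.9]\ \text{ if }a_{t-1}=0,\qquad g_t\in[-0.8,\,0.4]\ \text{ if }a_{t-1}=1.\tag{14}$$

Let $j\ge1$ be the least integer such that $w_t$ is almost surely a function of the word $h=(x_{t-j},\dots,x_{t-1})$. For words of positive probability, write $w(h),p(h),g(h)$ for the values of $w_t,p_t,g_t$. Let $h^+$ be $h$ without its first letter. Omitting terms with coefficient zero, we have
$$p(h)\,g\big(h^+,(1,1)\big)+\big(1-p(h)-w(h)\big)\,g\big(h^+,(0,1)\big)+w(h)\,g\big(h^+,(0,0)\big)=0.\tag{15}$$

Suppose two words of positive probability have the same $h^+$ and the same $p(h)$, but different $w(h)$. Then both $(h^+,(0,0))$ and $(h^+,(0,1))$ have positive probability. Subtracting the two instances of (15) shows that $g$ takes the same value on them, contrary to (14). So $w(h)$ is determined by $h^+$ and $p(h)$.

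If $j\ge2$, then $h^+$ determines $p(h)$, which contradicts the minimality of $j$. Thus $j=1$, and $w_t$ and $g_t$ depend only on $a_{t-1}$. Let $g^0$ and $g^1$ be the two values of $g_t$, which are distinct by (14). Equation (15) becomes
$$w(h)\,g^0+\big(1-w(h)\big)\,g^1=0,$$
so $w_t$ is constant. Its value must be its mean, $8/35$. But action $0$ has positive probability, and after it $w_t\le0.1<8/35$. This contradiction completes the proof. ∎
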